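# The Fate of Conducted Spike Trains in Slow–Fast Nerve Cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow calcium current changes the phase portrait of a space-clamped neuron. We ask what it does to a spike train that travels. We study cables with an instantaneous fast current, any number of slow gates, a stable resting state and strong time-scale separation, for spikes whose upstroke and downstroke are both bistable fronts. If the formal kinematic equation of a finite train converges to a stable pattern, we prove that it predicts the intervals uniformly along the infinite cable, long intervals being compared in the compactified half-line. The initial timing may be far from the pattern. Under a nondegeneracy condition, almost every conducted train qualifies and resolves into bursts. When a single burst remains, the solution converges exponentially to an exact traveling wave. In the mirrored FitzHugh–Nagumo cable, the transcritical singularity decides the fate of every conducted train. If the resting state lies above it, the spikes disperse. If it lies below, they bind into one burst, whose shape depends only on their number.

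## 1 Introduction

The FitzHugh–Nagumo portrait has two uses. FitzHugh [1] drew it to explain how a patch of membrane fires, and Nagumo and coworkers [2] placed it along a line to explain how an axon conducts. Franci, Drion, Seutin and Sepulchre [3] revised the first use. They found that a slow calcium current brings a transcritical singularity of the voltage nullcline into the physiological range, and that a resting state below this singularity produces an after-depolarization (ADP). This explained the tonic and burst modes of relay neurons. A neuron must also deliver its spikes, so it is natural to ask what becomes of a firing pattern that travels along such a membrane.

The usual tool for this question is a kinematic equation, in which each spike moves at the speed allowed by the wake of its predecessors [5, 6, 7]. It predicts that spikes can lock when the wake is more excitable than rest [6, 7, 8]. The effect of a slow inward current on conduction was computed in [9].

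The rigorous theory covers three parts of this picture. The first concerns special solutions: Carpenter constructed finite wave trains [10], traveling bursts in a three-scale model appear in [11], and the single FitzHugh–Nagumo pulse is locally stable [12, 13]. The second concerns pulses so far apart that they interact weakly [14, 15]. The third is the sharp-interface limit, which is justified on bounded time intervals [16, 17] and whose own long-time behavior is known for a classical membrane [18]. We know of no result that follows strongly interacting spikes, far from any traveling wave, for all time at a fixed time-scale ratio. The system has no comparison principle, and finite-time error bounds grow with the distance traveled.

The present paper gives such a result for finite trains whose edges remain bistable fronts and whose kinematics converge to a stable pattern. It needs no planar reduction, so calcium and potassium gates may keep their own kinetics. The mirrored FitzHugh–Nagumo model [4] serves as the main illustration.

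## 2 The nerve cable seen through its slow gates

We consider

$$
\epsilon V_t=\epsilon^2V_{xx}+F(V,n),\qquad \partial_tn_i=G_i(V,n):=\frac{n_{i,\infty}(V)-n_i}{\tau_i(V)},\quad i=1,\dots,M, \tag{1}
$$

for $x\in\mathbb R$, with smooth $F$, $n_{i,\infty}$ and $\tau_i>0$. We write $U=(V,n)$ and make two assumptions.

**(H1) Fast bistability.** For $n$ in an open set $\mathcal B\subset\mathbb R^M$, the function $F(\cdot,n)$ has three consecutive simple zeros $V_-(n)<V_0(n)<V_+(n)$, continuous in $n$, with $F_V(V_\pm,n)<0$. A fixed level $\theta$ lies strictly between $V_-$ and $V_+$.

For $n\in\mathcal B$ there are then a unique speed $c(n)$ and a unique decreasing front $\phi(\xi;n)$ with

$$\phi''+c\phi'+F(\phi,n)=0,\qquad \phi(\mp\infty)=V_\pm(n),\qquad\phi(0)=\theta .$$

**(H2) Stable, excitable rest.** There is an equilibrium $U^*=(V^*,n^*)$ with $n^*\in\mathcal B$, $V^*=V_-(n^*)$ and $c_0:=c(n^*)>0$. At $U^*$,

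$$F_V+\Gamma(\lambda)\notin[0,\infty)\ \text{ for }\operatorname{Re}\lambda\ge0,\qquad \Gamma(\lambda):=\sum_i\frac{F_{n_i}\,n_{i,\infty}'}{1+\lambda\tau_i}.$$

The last condition is the linear stability of the resting cable in the singular limit. It holds, for instance, if the positive terms among the $F_{n_i}n'_{i,\infty}$ sum to less than $|F_V|$.

On the two branches the gates follow the fields $g_\pm(n):=G(V_\pm(n),n)$. An eigenvalue of $Dg_-(n^*)$ with nonnegative real part would solve $F_V+\Gamma(\lambda)=0$. Hence $n^*$ is a sink of $g_-$. Let $\mathcal W\subset\mathcal B$ be its basin.

A train of $N$ spikes has $K=2N$ *edges*. For odd $k$ (upstrokes) put $\sigma_k=1$ and $g_k=g_+$. For even $k$ (downstrokes, and $k=0$) put $\sigma_k=-1$ and $g_k=g_-$. Suppose that the edges pass a point at times $T_1<\dots<T_K$. The ideal gate course $\nu(t;T)$ equals $n^*$ until $T_1$, and follows $g_k$ from $T_k$ until the next edge. The value $\nu_k:=\nu(T_k;T)$ depends only on the intervals $\Delta_j=T_j-T_{j-1}$ with $2\le j\le k$.

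For odd $k$ we allow $\Delta_k=\infty$. This requires $\nu_{k-1}\in\mathcal W$ and gives $\nu_k=n^*$. Patterns $\Delta=(\Delta_2,\dots,\Delta_K)$ are compared in the metric

$$\rho(\Delta,\tilde\Delta)=\max_k\big|e^{-\Delta_k}-e^{-\tilde\Delta_k}\big| .$$

A pattern is *admissible* if its gate course stays in $\mathcal B$, if $\nu_K\in\mathcal W$, and if $\sigma_kc(\nu_k)>0$ for all $k$. Admissible patterns form an open set $\mathcal A$, on which the slownesses $p_k:=1/|c(\nu_k)|$ are continuous. Note that $p_1=1/c_0$. The **kinematic equation** is

$$
\frac{dT_k}{dx}=p_k,\qquad\text{so that}\qquad \frac{d\Delta_k}{dx}=p_k-p_{k-1}. \tag{2}
$$

We use three terms.

- A *train* is an admissible pattern $\Delta(0)$ with finite entries. It is **conducted** if its solution of (2) stays in a compact subset of $\mathcal A$ for all $x\ge0$. In particular, no edge stalls or reaches a knee of the voltage nullcline.
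- A pattern $\Delta^\infty\in\mathcal A$ is **locked** if $p_k=p_1$ for all $k$. Its infinite entries cut it into *bursts*, which may be single spikes.
- For a locked pattern put $h_k(\ell)=p_k(\Delta_2^\infty,\dots,\Delta^\infty_{k-1},\ell)-p_1$. The pattern is **stable** if $h_k'(\Delta^\infty_k)<0$ at each finite entry, and $h_k(\ell)>0$ for all large $\ell$ at each infinite entry.

At a finite entry,

$$
h_k'(\Delta_k^\infty)=-p_1\gamma_k,\qquad \gamma_k:=\frac{\nabla c(\nu_k)\cdot g_{k-1}(\nu_k)}{c(\nu_k)} . \tag{3}
$$

## 3 The kinematic equation rules a spike train at every distance

We first attach cable states to a conducted train. For positions $X_1>\dots>X_K$, let $D_X(x)$ be the distance from $x$ to the nearest $X_k$, counted negatively inside the spikes $[X_{2i},X_{2i-1}]$. For a gate field $n(x)$ set

$$P_\epsilon[X,n]=\big(\phi(D_X/\epsilon;n),\,n\big).$$

Solve (2) with $T_1(0)=0$, and put $T_k(x)=T_k(0)+x/c_0$ for $x<0$. Let $\bar X_k(t)$ be the inverse function of $T_k$, and let $\bar n(x,t)=\nu(t;T(x))$. The whole train has entered the half-line $x\ge0$ at time $t_0=T_K(0)$. With $\|\cdot\|$ the supremum norm, the distance from a solution of (1) to the ideal train is

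$$d(t)=\inf_X\max\Big\{|X-\bar X(t)|,\ \big\|U(t)-P_\epsilon[X,\bar n(\cdot,t)]\big\|\Big\}.$$

**Theorem 1.** *Assume (H1) and (H2), and let a conducted train $\Delta(x)$ converge to a stable locked pattern. For every $\eta>0$ there is $\delta>0$ with the following property. If $\epsilon<\delta$ and $d(t_0)<\delta$, the solution of (1) exists for all $t\ge t_0$. At each $x\ge\bar X_1(t_0)+1$ its voltage crosses $\theta$ exactly $2N$ times, and the intervals $\Delta^\epsilon(x)$ between crossings satisfy*

$$\sup_{x\ge\bar X_1(t_0)+1}\rho\big(\Delta^\epsilon(x),\Delta(x)\big)\le\eta .$$

When the limit is a single burst, the conclusion becomes exact.

**Theorem 2.** *Assume (H1) and (H2), and let $\Delta^\infty$ be a stable locked pattern with finite entries. For small $\epsilon$, system (1) has an $N$-spike traveling wave $Q_\epsilon(x-c_\epsilon t)$ that tends to rest at both ends. Its speed and intervals tend to $c_0$ and $\Delta^\infty$ as $\epsilon\to0$. For every conducted train that converges to $\Delta^\infty$, there is $\delta>0$ such that $\epsilon<\delta$ and $d(t_0)<\delta$ imply*

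$$\|U(t)-Q_\epsilon(\cdot-c_\epsilon t-x_0)\|\le C'e^{-\omega t}.$$

*The constants $x_0$ and $C'$ depend on the solution. The rate $\omega>0$ is independent of $\epsilon$ and of the train.*

To see how typical the hypothesis is, call an initial segment $(\Delta_2,\dots,\Delta_k)$ of an admissible pattern *locked* if $p_1=\dots=p_k$. Call the membrane *nondegenerate* if every locked segment has the following properties:

- if $\Delta_k<\infty$, then $\gamma_k\ne0$;
- if $\Delta_k=\infty$, then $p_k-p_1$ has one strict sign on all nearby segments whose last entry is finite.

**Theorem 3.** *Assume (H1), (H2) and nondegeneracy. Every conducted train converges to a locked pattern whose infinite entries satisfy the stability condition. Outside a Lebesgue null set of conducted trains the limit is stable, so that Theorem 1 applies.*

**Remark 1.** Suppose that the gates act through one current, $F=V-V^3/3-y(n)$. Then $V_-$ and $c$ are functions of $y$ with negative derivatives. An upstroke therefore has speed $c_0$ exactly when the afterpotential that it meets equals $V^*$, and $\gamma_k>0$ exactly when this afterpotential has positive slope. For any number of gates, a spike thus locks where the preceding ADP rises through the resting potential.

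## 4 The transcritical singularity separates dispersion from binding

The mirrored FitzHugh–Nagumo cable is

$$
\epsilon V_t=\epsilon^2V_{xx}+V-\frac{V^3}{3}-n^2+I,\qquad n_t=n_\infty(V)-n,\qquad 0<I<\tfrac23 . \tag{4}
$$

With $v=V+1$ its ionic current is $v^2-n^2+(I-\frac23)-v^3/3$. This is the transcritical normal form of [3] plus a cubic term, and $I<\frac23$ is the hourglass configuration.

Here $\theta=0$ and $\mathcal B=(-n_F,n_F)$, where $n_F=\sqrt{I+2/3}$ is the knee. The front speed is $c(n)=-\sqrt{3/2}\,V_0(n)$, an odd increasing function of $I-n^2$. We assume that the membrane is excitable:

$$
|n^*|<\sqrt I,\quad g_-(n^*)=0>g_-'(n^*),\quad g_-<0\text{ on }(n^*,n_F],\quad g_+>0\text{ on }[n^*,n_F]. \tag{5}
$$

For example, (5) holds for the linear kinetics $n_\infty(V)=n^*+a(V-V_-(n^*))$ when $a\ge1$ is fixed and $|n^*|$ is small. The sign of $n^*$ plays the role of the sign of $w_0$ in [3], with $n^*<0$ the high calcium mode.

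Let $R$ be the larger of $\max_{[n^*,\sqrt I]}|g_-/g_+|$ and $\max_{[\sqrt I,n_F]}|g_+/g_-|$. For a train put

$$\beta=\max\Big\{\max_k|p_k(\Delta(0))-p_1|,\ \ p_1-\min_{[n^*,\sqrt I)}\frac1c\Big\}.$$

**Theorem 4.** *Consider (4) under (5). A train of $N$ spikes is conducted unless one of its downstrokes comes arbitrarily close to the knee. It is always conducted if*

$$(1+2R)^{2N-2}\beta<p_1-\sqrt{2/3}. \tag{6}$$

*Every conducted train behaves as follows.*

1. *Let $n^*\ge0$. For each $L$, if $\epsilon$ and $d(t_0)$ are small enough, all silent intervals exceed $L$ at every sufficiently distant point of the cable.*
2. *Let $n^*<0$. If $\epsilon$ and $d(t_0)$ are small enough, the solution converges exponentially to a translate of one traveling burst, the same for all conducted trains of $N$ spikes. As $\epsilon\to0$, each silent interval of this burst tends to*
$$\int_{|n^*|}^{\sqrt{2I-(n^*)^2}}\frac{dn}{|g_-(n)|}.$$

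The second term in $\beta$ is $O((n^*)^2)$. For fixed $N$ and small $|n^*|$ in the linear example, (6) therefore covers all trains whose spikes have nearly the standard width and whose silent intervals exceed a fixed bound. The intervals may be unequal and arbitrarily long.

**Remark 2.** Binding does not require calcium and potassium to share one gate. Replace $-n^2$ by $-(n_1+1)^2+2n_2+1$, with a potassium gate $n_1$ and a calcium gate $n_2$. Identical kinetics give back the kinematic equation of (4). A finite stable pattern is a hyperbolic sink of (2), because the Jacobian is triangular with diagonal entries $-p_1\gamma_k$. The convergence of a given train, and hence Theorem 2, therefore survives a small difference between the two kinetics.

## 5 Conclusion

For conducted trains with a stable limit, the kinematic equation describes the cable at every distance. In the mirrored model, the parameter that switches the firing mode of the cell also determines whether a conducted train spreads out or contracts to a standard burst.

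The results have limits. The constant $\delta$ depends on the train, and in particular on $N$. When several bursts form, we prove that they stay far apart, not that their distance diverges at fixed $\epsilon$. Spikes that end at a knee are not covered, and we have not checked our hypotheses for the numerical Hodgkin–Huxley parameters of [3].

## 6 Methods

The proofs, given in the supplementary material, avoid accumulating errors over time. If an estimate first failed at a late time, a limit taken there would solve the singular problem for all past times, and such solutions can be classified. We use this argument once for (1) and once for its linearization. The reduction of the linearization to one amplitude per layer follows an idea of Nishiura and Fujii [22].

### 6.1 Conventions

Solutions take values in the bounded uniformly continuous functions, and the map $(t,U(0))\mapsto U(t)$ is $C^1$ for $t>0$ [20]. Its derivatives $Z=(v,m)$, including $U_t$, solve

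$$
\epsilon v_t=\epsilon^2v_{xx}+F_Vv+F_n\cdot m,\qquad m_t=G_Vv+G_nm. \tag{7}
$$

Constants $C$ are independent of $\epsilon$, while constants $C_\epsilon$ may depend on it. Along sequences $\epsilon_j\to0$ we extract subsequences freely and often omit $j$. We use the upper limit of Barles and Perthame [21],

$$[f](x,t)=\sup\big\{\limsup_j|f_j(x_j,t_j)|:\ (x_j,t_j)\to(x,t)\big\},$$

which is upper semicontinuous.

### 6.2 Classical facts about fronts

The following facts are in [19] and [20, §5.4]. The front and its speed are smooth in $n$, and $\phi'<0$. Put

$$\mathcal L=\partial_\xi^2+c\,\partial_\xi+F_V(\phi,n),\qquad \psi=\frac{e^{c\xi}\phi'}{\int e^{c\xi}\phi'^2},\qquad \Pi f=f-\phi'\!\int\psi f .$$

**(F1)** The functions $\phi'$ and $\psi$ span the kernels of $\mathcal L$ and of its adjoint, and $e^{s\mathcal L}\Pi$ decays exponentially in the supremum norm.

**(F2)** There is a radius such that solutions of $u_s=u_{yy}+F(u,n)$ starting within that radius of the set of translates of $\phi$ approach this set at a uniform exponential rate.

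Since $\mathcal L$ depends continuously on $n$, the constants are uniform on compact subsets of $\mathcal B$. Differentiating the front equation in $n$ gives

$$\nabla c=-\int\psi\,F_n(\phi,n)\,d\xi. \tag{8}$$

### 6.3 Fast limits

Given bounded solutions and points $(x_j,t_j)$, set $u_j(y,s)=V_j(x_j+\epsilon_jy,\,t_j+\epsilon_js)$. The function $u_s-u_{yy}$ is bounded, and its $s$-derivative is $F_Vu_s+O(\epsilon)$. Interior $L^p$ estimates, applied to $u$ and to its difference quotients in $s$, therefore bound $u$, $u_y$ and $u_s$ in local Hölder norms away from the initial time.

Subsequences thus converge locally uniformly, with their first derivatives, to a *fast limit*. In particular, $|V_t|\le C/\epsilon$ after a time $\epsilon$.

# Supplementary material

## S.1 Damping away from the edges

**Lemma 1.** *Let $w_s=w_{yy}+bw+f$ on $[-\Lambda,\Lambda]\times[-\Lambda,0]$, with $b\le-\mu<0$. Then*

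$$|w(0,0)|\le\frac{\sup|f|}{\mu}+\Big(e^{-\mu\Lambda}+\frac1{\cosh(\sqrt\mu\Lambda)}\Big)\sup|w| .$$

*Proof.* Compare $\pm w$ with the supersolution

$$\frac{\sup|f|}{\mu}+\Big(e^{-\mu(s+\Lambda)}+\frac{\cosh(\sqrt\mu y)}{\cosh(\sqrt\mu\Lambda)}\Big)\sup|w|.\qquad\square$$

**Lemma 2.** *There are $\delta_*,L_*>0$ such that the following holds for each $r>0$ and all small enough $\epsilon$. If $Z$ solves a system of the form (7) on $[-r,r]\times[-L_*,0]$, with coefficients within $\delta_*$ of their resting values, then $|Z(0,0)|\le\frac12\sup|Z|$.*

*Proof.* Let $\mu=-F_V$, $f=F_n$, $b=G_V$ and $A=G_n$, all evaluated at rest. Put $\mathcal R=(\mu-\epsilon^2\partial_x^2)^{-1}$ and $\mathcal Mm=Am+b\,\mathcal R(f\cdot m)$.

For $\operatorname{Re}\lambda\ge0$ the matrix $\lambda-A$ is invertible, and $f\cdot(\lambda-A)^{-1}b=\Gamma(\lambda)$. Inverting $\lambda-\mathcal M$ thus reduces to inverting $1-\Gamma\mathcal R$. The inverse of the latter is $1+\Gamma(\mu-\Gamma-\epsilon^2\partial_x^2)^{-1}$, which is bounded by (H2). The bounded operator $\mathcal M$ therefore has its spectrum in the open left half-plane, and $\|e^{t\mathcal M}\|\le Ce^{-t/C}$. Rescaling $x$ shows that $C$ does not depend on $\epsilon$.

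Normalize $\sup|Z|=1$ and extend $m$ by zero. The function $z=v-\mathcal R(f\cdot m)$ satisfies

$$\epsilon z_t=\epsilon^2z_{xx}-\mu z+O(\delta_*+\epsilon).$$

By Lemma 1, $z=O(\delta_*)+o(1)$ for $|x|\le r/2$ and $t\ge1-L_*$.

Let $\kappa$ be a Lipschitz cutoff supported in $|x|\le r/2$ and equal to $1$ near $0$. Its commutator with $\mathcal R$ has norm $o(1)$, so

$$(\kappa m)_t=\mathcal M(\kappa m)+O(\delta_*)+o(1).$$

Duhamel's formula gives $\|\kappa m(0)\|\le Ce^{-L_*/C}+C\delta_*+o(1)$, with $C$ independent of $r$ and $L_*$. The same bound follows for $v(0,0)$. Take $L_*$ large and $\delta_*$ small. $\square$

We use Lemma 2 as follows. Let $\Omega$ be the half-plane $t\le0$, or its part strictly ahead of a right-moving curve. Suppose that the coefficients are eventually within $\delta_*$ of rest on each compact subset of $\Omega$, and that $[Z]$ is bounded on $\Omega$. Then $\sup_\Omega[Z]\le\frac12\sup_\Omega[Z]$, so $[Z]=0$ on $\Omega$. This also applies to $Z=U-U^*$, which solves (7) with averaged coefficients.

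## S.2 Solutions with sharp edges

Fix a compact set $\mathcal K\subset\mathcal B$ and $\underline c>0$. For $r\le1$, call a state *$(\delta,r)$-sharp* if $n$ takes values in $\mathcal K$ and there are positions $X$, with gaps at least $2r$, such that

- $|V-\phi(D_X/\epsilon;n)|\le\delta$ on $\mathbb R$;
- $|n(x)-n(X_k)|\le\delta$ for $|x-X_k|\le r$;
- $\sigma_kc(n(X_k))\ge\underline c$ for all $k$.

**Lemma 3.** *For each $\eta>0$ there is $\delta>0$ with the following property. Let $\epsilon\le\delta r$, and let a solution be $(\delta,r)$-sharp during $[t-\epsilon,t]$. Then $V(\cdot,t)=\theta$ has exactly $K$ roots, at which $|\epsilon V_x|\ge1/C$. The $k$-th root lies within $C\delta\epsilon$ of $X_k$, and its velocity is within $\eta$ of $\sigma_kc(n(X_k))$. Moreover,*

$$|\epsilon V_t+c(n)\phi'(D_X/\epsilon;n)|\le\eta\quad\text{for }|x-X_k|\le r/2 .$$

*Proof.* The first sharpness condition gives a root within $C\delta\epsilon$ of each $X_k$, and no roots elsewhere.

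For the other claims, take a sequence with $\delta\to0$ and a fast limit $u$ based within $r/2$ of $X_k$. The gates converge to a constant $\hat n$, so $u_s=u_{yy}+F(u,\hat n)$ for $-1<s\le0$. By sharpness, $u(\cdot,-\frac12)$ is a translate of $\phi(\pm y;\hat n)$ or a constant $V_\pm(\hat n)$. By uniqueness, $u$ is afterwards the corresponding traveling front or constant, and sharpness at $s=0$ identifies which one. The claims follow from the convergence of first derivatives, since a root moves with velocity $-V_t/V_x$. $\square$

From now on $X_k(t)$ denotes these roots. Using them as positions changes the profile $\phi(D_X/\epsilon;n)$ by at most $C\delta$.

Fix a small $\delta_0$, depending only on $\mathcal K$ and $\underline c$, and fix any $r$. Consider solutions with $\epsilon_j\to0$ that are $(\delta_0,r)$-sharp on $[t_j^--\epsilon_j,t_j^+]$. Assume that $t_j^\pm$ converge, allowing $t_j^-\to-\infty$, and take all times in $[t_j^-,t_j^+]$. By Lemma 3, $\underline c/2\le\dot X_k\le C$. Each edge therefore either escapes to infinity or converges locally uniformly to an increasing bi-Lipschitz curve.

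Call $(x,t)$ *good* if $n_j(x_j,t_j)$ has one limit $n^0(x,t)$ along all sequences $(x_j,t_j)\to(x,t)$.

**Lemma 4.** *Let $(x,t)$ be good.*

*(a) All later points $(x,t')$ are good. The function $n^0(x,\cdot)$ follows $g_+$ inside the limiting spikes and $g_-$ outside them.*

*(b) Let $(x_j,t_j)\to(x,t)$ with $(t_j-t_j^-)/\epsilon_j\to\infty$. Then $V_j-\phi(D_X/\epsilon_j;n^0(x,t))\to0$ at $(x_j,t_j)$. If $(x,t)$ lies on the limit of edge $k$, then $\dot X_k(t_j)\to\sigma_kc(n^0(x,t))$.*

*Proof.* (a) Let $\hat n(t')$ solve the switched equation with $\hat n(t)=n^0(x,t)$, for as long as it stays in a fixed compact neighborhood of $\mathcal K$. Put $e(t')=[n-\hat n(t')](x,t')$. Except at the finitely many switching times, we claim that for $t'>t$

$$[V-V_\pm(\hat n(t'))](x,t')\le Ce(t').$$

If $e\ge\delta_0$, this follows from sharpness. Otherwise $w=V-V_\pm(\hat n(t'))$ is at most $C\delta_0$ near $(x,t')$. It then satisfies the equation of Lemma 1 with $f=F(V,n)-F(V,\hat n(t'))$, which proves the claim.

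Integrating the gate equation and using Fatou's lemma gives $e(t')\le C\int_t^{t'}e$. Hence $e=0$. In particular $\hat n$ stays in $\mathcal K$, and the argument continues over the whole time interval.

(b) The fast limit solves $u_s=u_{yy}+F(u,n^0(x,t))$ for all $s\le0$. If $|D_X(x_j)|/\epsilon_j\to\infty$, it stays within $C\delta_0$ of $V_+$ or $V_-$, because the edges have bounded speed. Lemma 1 shows that it equals this constant.

Otherwise, base the limit at $X_k(t_j)$. At every past time it is within $C\delta_0$ of a translate of the front, so (F2) shows that it is a traveling front. The condition $u(0,0)=\theta$ fixes its phase, and the convergence of derivatives gives the velocity. $\square$

## S.3 Finite distances

**Lemma 5.** *Let the train be conducted and let $t_1>t_0$. If $\epsilon_j\to0$ and $d_j(t_0)\to0$, then $\sup_{[t_0,t_1]}d_j\to0$.*

*Proof.* The field $\bar n$ is uniformly continuous on $\mathbb R\times[t_0,t_1]$, with range in a compact subset of $\mathcal B$. We can therefore choose $\mathcal K$, $\underline c$, $r$ and $\delta'$ so that $d\le\delta'$ implies $(\delta_0,r)$-sharpness. The function $d$ is continuous, and bounded solutions can be continued. It is thus enough to prove $d_j(t_j)\to0$ whenever $t_j\le t_1$ and $d_j\le\delta'$ on $[t_0,t_j]$.

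Suppose first that $(t_j-t_0)/\epsilon_j$ is bounded. Every fast limit then solves the equation with frozen gates, starting from an exact front or a constant. It remains such a front or constant, which proves the claim. In particular, $X_k(t_0+\epsilon_j)\to\bar X_k(t_0)$.

Otherwise, apply Lemma 4 with $t_j^-=t_0+\epsilon_j$. All points $(x,t_0)$ are good, and hence all points are good. Suppose that the first $k-1$ edges converge to $\bar X_1,\dots,\bar X_{k-1}$. The gate value that edge $k$ meets at $(x,t)$ is then obtained by following $g_{k-1}$ from $\nu_{k-1}(\Delta(x))$ for a time $t-T_{k-1}(x)$. For $k=1$ it is $n^*$.

This value is locally Lipschitz in $(x,t)$. By Lemma 4(b), the limit of $X_k$ solves the same Lipschitz initial value problem as $\bar X_k$, so the two coincide. By induction all edges converge to the ideal ones, and $n^0=\bar n$.

Lemma 4 now gives $U_j-P_\epsilon[X,\bar n]\to0$ at $(x_j,t_j)$ for every bounded sequence $x_j$. If $|x_j|\to\infty$, translate $x_j$ to the origin. The data converge to rest, and Lemma 4 gives the same conclusion. $\square$

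## S.4 Infinite distances: proof of Theorem 1

Let $\Delta^\infty$ be a stable locked pattern. To positions $X$ attach the intervals and the gate field of a rigid train:

$$\Delta[X]_k=\frac{X_{k-1}-X_k}{c_0},\qquad n_X(x)=\nu(-x/c_0;\,-X/c_0).$$

We only use positions for which $\Delta[X]$ lies in a small compact neighborhood of $\Delta^\infty$. The fields $n_X$ are then uniformly Lipschitz, and they tend to $n^*$ uniformly as the distance to the edges grows. Define

$$d_\infty(U)=\inf_X\max\big\{\rho(\Delta[X],\Delta^\infty),\ \|U-P_\epsilon[X,n_X]\|\big\}.$$

**Lemma 6.** *There is $\delta_1>0$ with the following property. If $\epsilon_j\to0$, $L_j\to\infty$ and $d_\infty(U_j(t))\le\delta_1$ on $[-L_j,0]$, then $d_\infty(U_j(0))\to0$.*

*Proof.* For small $\delta_1$ the solutions are $(\delta_0,r)$-sharp. Take any points $x_j$ and translate them to the origin. The edges that do not escape form a consecutive block, possibly empty. This block consists of whole bursts, because gaps within a burst are bounded.

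Ahead of the block, or everywhere if it is empty, $[U-U^*]\le C\delta_1$. By Lemma 2 these points are good, with $n^0=n^*$. Every vertical line lies ahead of the block in the distant past. By Lemma 4, all points are therefore good, and the first edge of the block has speed $c_0$.

Suppose that the edges of the block before edge $k$ move at speed $c_0$, with the intervals of $\Delta^\infty$. Let $\ell(t)$ be the limit of $(X_{k-1}-X_k)/c_0$. At the position of edge $k$, this is the time elapsed since edge $k-1$ passed. Lemma 4(b) gives

$$\dot\ell=\frac{h_k(\ell)}{p_1+h_k(\ell)}\qquad\text{for all }t\le0 .$$

The function $\ell$ stays in a small neighborhood of $\Delta_k^\infty$ in $(0,\infty]$. By stability, $h_k$ points strictly toward $\Delta_k^\infty$ at all other points of this neighborhood. Any solution other than $\ell\equiv\Delta_k^\infty$ would therefore leave it in backward time. Since $\ell$ is finite, $\Delta_k^\infty$ is finite and $\ell\equiv\Delta_k^\infty$.

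By induction, a nonempty block is exactly one locked burst. Taking $x_j=X_k(0)$ for each $k$ gives $\Delta[X(0)]\to\Delta^\infty$. For arbitrary $x_j$, Lemma 4 then gives $U_j-P_\epsilon[X,n_X]\to0$ at $(x_j,0)$. $\square$

*Proof of Theorem 1.* As $x\to\infty$ we have $\Delta(x)\to\Delta^\infty$ and $T_k'\to1/c_0$. Consequently,

$$\Delta[\bar X(t)]\to\Delta^\infty,\qquad \|\bar n(\cdot,t)-n_{\bar X(t)}\|\to0\qquad(t\to\infty).$$

Indeed, at bounded distance from an edge both fields converge to the same locked gate course, and at diverging distance both tend to $n^*$.

Fix $\eta'\le\delta_1$ and take $t_1$ large. Let $\epsilon_j\to0$ and $d_j(t_0)\to0$. For each $L$, Lemma 5 gives $d_\infty(U_j)<\eta'$ on $[t_1,t_1+L]$ for large $j$. A first time after $t_1$ at which $d_\infty(U_j)=\eta'$ would thus tend to infinity, contradicting Lemma 6. Hence, for small $\epsilon$ and $d(t_0)$,

$$d_\infty(U(t))<\eta'\qquad\text{for all }t\ge t_1. \tag{S1}$$

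If the train is $\Delta^\infty$ itself, we may take $t_1=t_0$.

The solution is therefore global. By Lemma 3, it has exactly $K$ edges after time $t_0+\epsilon$, all moving right at speeds bounded below. This gives the number of crossings.

After $t_1$ the edge speeds are as close to $c_0$ as we wish, provided that $\eta'$ and $\epsilon$ are small. For $x=X_k(t)\ge\bar X_1(t_1)+1$, the ratio $\Delta^\epsilon_k(x)/\Delta[X(t)]_k$ is then close to $1$. For small $\eta'$ and large $t_1$, both $\Delta^\epsilon(x)$ and $\Delta(x)$ are thus within $\eta/2$ of $\Delta^\infty$ in the metric $\rho$. Lemma 5 covers the remaining bounded range of $x$. $\square$

## S.5 Contraction of a burst: proof of Theorem 2

Now $\Delta^\infty$ has finite entries. Let $d_\infty(U)$ and $\epsilon$ be small, and let $Z=(v,m)$ be a bounded solution of (7).

Near edge $k$ use the variables $\xi=\sigma_k(x-X_k(t))/\epsilon$ and $s=t/\epsilon$. Fix a nonzero smooth bump $\chi\ge0$ and write $\langle f\rangle_k=\int f\chi\,d\xi$. By Lemma 3, $\langle\epsilon V_t\rangle_k$ is bounded away from zero. Define the time shift of edge $k$ and the remainder by

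$$a_k(t)=\frac{\langle v\rangle_k}{\langle V_t\rangle_k},\qquad (w_k,q_k)=Z-a_k(t)U_t .$$

Since $U_t$ solves (7),

$$
\partial_sw_k=\partial_\xi^2w_k+\sigma_k\dot X_k\partial_\xi w_k+F_Vw_k+F_n\cdot q_k-\dot a_k\,\epsilon V_t, \tag{S2}
$$

and, at fixed $x$,

$$
\partial_tq_k=G_Vw_k+G_nq_k-\dot a_k\,n_t. \tag{S3}
$$

Testing (S2) against $\chi$ and using $\langle w_k\rangle_k=0$ gives

$$
\dot a_k\langle\epsilon V_t\rangle_k=\int\Big(w_k\big(\chi''-\sigma_k\dot X_k\chi'+F_V\chi\big)+F_n\cdot q_k\,\chi\Big)d\xi. \tag{S4}
$$

Let $\mathcal C_k(t)$ be the set of points whose nearest edge is $X_k(t)$, and put

$$S(t)=\max_k\Big(|a_k-a_1|+\sup_{\mathcal C_k(t)}|(w_k,q_k)|\Big).$$

Adding a constant multiple of $U_t$ to $Z$ does not change $S$. By (S4), $|\dot a_k|\le CS$.

**Lemma 7.** *There are $\delta_2\in(0,\delta_1]$ and $L$ with the following property. If $\epsilon<\delta_2$ and $d_\infty(U)\le\delta_2$ on $[t-L-1,t]$, then $S(t)\le\frac12\sup_{[t-L,t]}S$.*

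*Proof.* Otherwise there are solutions with $\epsilon_j\to0$ and $d_\infty\to0$ uniformly on $[-j-1,0]$, for which $S\le1$ on $[-j,0]$ and $S(0)>\frac12$. Normalize $X_1(0)=0$ and $a_1(0)=0$.

By Lemma 3, the edges converge to parallel lines of speed $c_0$. The gates converge to the gate field $n^0$ of the locked burst. The $a_k$ are uniformly Lipschitz and converge locally uniformly to functions $\alpha_k$ on $(-\infty,0]$, with $|\alpha_k-\alpha_1|\le1$.

Off the limit lines, apply Lemma 1 with $\Lambda$ a small multiple of $1/\epsilon$. Since $|V_t|\le C/\epsilon$, it gives $[V_t]\le C[n_t]\le C$. Thus $Z$ is locally bounded off the lines, and a second application gives

$$[v]\le C[m]\quad\text{off the lines}. \tag{S5}$$

*Step 1: ahead of the burst.* There $U\to U^*$, so $[U_t]=0$ and $[Z]\le1$. Lemma 2 gives $[Z]=0$. After a translation, the same argument shows that $Z$ and $U_t$ tend to zero at $(x_j,0)$ whenever $|x_j|\to\infty$.

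*Step 2: across edge $k$.* Suppose that $[m]=0$ in the open region just ahead of line $k$. Let $(x_j,t_j)$ tend to a point $(x,t)$ of that line. For small $h>0$,

$$q_k(x_j,t-h)\to-\alpha_k(t-h)\,g_{k-1}(n^0(x,t-h)).$$

By (S3), $|\partial_tq_k|\le C$ in $\mathcal C_k$. Letting $h\to0$, we obtain

$$q_k(x_j,t_j)\to q^0:=-\alpha_k(t)\,g_{k-1}(\nu_k).$$

Now pass to the limit in (S2), with $s=0$ at time $t_j$. Parabolic estimates give local uniform convergence of $w_k$, and (S4) then gives local uniform convergence of $\dot a_k$ to a bounded function $A(s)$. By Lemma 3, the limit $w$ is bounded and solves

$$w_s=\mathcal Lw+F_n(\phi,\nu_k)\cdot q^0+A(s)\,c(\nu_k)\,\phi',\qquad\int w\chi=0,\qquad s\le0 .$$

Apply $\Pi$ and use (F1) from $s=-\infty$. This gives $\Pi w=-\mathcal L^{-1}\Pi(F_n\cdot q^0)$. Since $\int\phi'\chi\ne0$, the constraint determines $w$ from $\Pi w$. Hence $w$ is independent of $s$ and linear in $q^0$.

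Integrating the equation against $\psi$ and using (8) yields $A=\nabla c(\nu_k)\cdot q^0/c(\nu_k)$. By (3),

$$\dot\alpha_k=-\gamma_k\alpha_k\qquad\text{on }(-\infty,0].$$

For $k=1$ we have $\gamma_1=0$, so $\alpha_1\equiv0$. For $k\ge2$ we then have $|\alpha_k|\le1$ and $\gamma_k>0$, which forces $\alpha_k\equiv0$.

Thus $q^0=0$ and $[m]=0$ on line $k$. Also $w_k(x_j,t_j)\to0$ if $|x_j-X_k|/\epsilon_j$ is bounded. If this ratio diverges, the same conclusion follows from Lemma 1, because the forcing $F_n\cdot q_k-\dot a_k\epsilon V_t$ tends to zero on each fixed fast box.

*Step 3: behind edge $k$.* Let $t'<t$, with both $(x,t')$ and $(x,t)$ behind line $k$ and ahead of the next line, if there is one. By (7), (S5) and Fatou's lemma,

$$[m](x,t)\le[m](x,t')+C\int_{t'}^t[m](x,\cdot).$$

By upper semicontinuity, $[m](x,t')\to0$ as $(x,t')$ approaches line $k$. Gronwall's inequality gives $[m]=0$ in this region, and Step 2 applies to the next edge.

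By induction, all $\alpha_k$ vanish and $(w_k,q_k)(x_j,0)\to0$ for every sequence $x_j\in\mathcal C_k(0)$. Hence $S(0)\to0$, a contradiction. $\square$

*Proof of Theorem 2.* Apply (S1) to the locked train and its translates. There is $\delta_3>0$ such that, for small $\epsilon$, solutions starting in $\mathcal O=\{d_\infty<\delta_3\}$ keep $d_\infty<\delta_2$ forever. The set $\mathcal O$ is a union of open balls whose centers form a connected set. It is therefore polygonally connected.

Fix such an $\epsilon$, and let a solution start in $\mathcal O$ at time $0$. We have $S\le C_\epsilon\|Z(0)\|$ on $[1,L+1]$. By Lemma 7, the supremum of $S$ is at least halved on each successive interval of length $L$. Put $\omega=(\ln2)/L$. Since $|\dot a_1|\le CS$, the shift $a_1$ has a limit $a$, and for $t\ge1$

$$
\|Z(t)-aU_t(t)\|\le C_\epsilon e^{-\omega t}\|Z(0)\|,\qquad |a|\le C_\epsilon\|Z(0)\|. \tag{S6}
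$$

The constant is uniform over $\mathcal O$.

*Construction of the wave.* Choose mollified data in $\mathcal O$ and apply (S6) to $Z=U_x$. At the first edge $V_t=-\dot X_1V_x$, so $1+a\dot X_1\to0$. Hence $\dot X_1\to c_\epsilon:=-1/a$, and

$$\|U_t+c_\epsilon U_x\|=O(e^{-\omega t}).$$

Thus $U(\cdot+c_\epsilon t,t)$ converges uniformly, at rate $\omega$, to a profile $Q_\epsilon$. By continuity and translation invariance of the flow, $Q_\epsilon(x-c_\epsilon t)$ solves (1).

We have $d_\infty(Q_\epsilon)\le\delta_2$, so Lemma 6 gives $d_\infty(Q_\epsilon)\to0$ as $\epsilon\to0$. Lemma 3 then gives the number of spikes and the limits of the speed and intervals. By Lemma 2, $\limsup_{|x|\to\infty}|Q_\epsilon-U^*|$ is at most half of itself, and so vanishes.

*Convergence to the same wave.* Let $U^\lambda$, $0\le\lambda\le1$, be the solutions starting on a segment in $\mathcal O$. Apply (S6) to $Z=\partial_\lambda U^\lambda$, and call the resulting shift $a(\lambda)$. It is continuous, being the uniform limit of the continuous functions $\lambda\mapsto a_1(t)$. With $b(\lambda)=\int_0^\lambda a$, for large $t$,

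$$\Big\|\frac{d}{d\lambda}U^\lambda\big(t-b(\lambda)\big)\Big\|=O(e^{-\omega t}).$$

Therefore $\|U^1(t-b(1))-U^0(t)\|=O(e^{-\omega t})$. By polygonal connectedness, every solution starting in $\mathcal O$ converges at rate $\omega$ to a translate of the same wave.

Finally, for any conducted train that converges to $\Delta^\infty$, (S1) shows that the solution enters $\mathcal O$ when $\epsilon$ and $d(t_0)$ are small. $\square$

## S.6 The kinematic equation: proofs of Theorems 3 and 4

*Proof of Theorem 3.* Suppose that $\Delta_2,\dots,\Delta_{k-1}$ converge to a locked segment, and define $h_k$ from that segment. By compactness, $h_k$ is defined near each limit value of $\Delta_k$.

If $\Delta_k$ did not converge, it would cross every level in some interval in both directions, at arbitrarily large $x$. By (2), $h_k$ would vanish on that interval, contradicting nondegeneracy. Hence $\Delta_k$ converges. A finite limit is a zero of $h_k$, and an infinite limit gives $\nu_k\to n^*$. In both cases $p_k\to p_1$, and the induction continues.

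Suppose that $\Delta_k\to\infty$ and that the sign of $p_k-p_1$ near the limit is negative. Then $T_k-T_1$ eventually decreases, which is impossible because $T_k-T_1\ge\Delta_k$. Infinite entries are therefore stable.

It remains to consider the Borel set of conducted trains whose limit has a finite $k$-th entry with $\gamma_k<0$. Fix the initial values of $\Delta_2,\dots,\Delta_{k-1}$. Then $\Delta_k$ solves a fixed scalar equation, and its possible finite limits are simple zeros of $h_k$, of which there are at most countably many.

Two solutions that converge to the same zero with $h_k'>0$ have a nondecreasing distance for large $x$. They therefore coincide. Hence only countably many values of $\Delta_k(0)$ occur, and the set is null by Fubini's theorem. $\square$

*Proof of Theorem 4.* We have $c_0>0$ because $(n^*)^2<I$. The inequality $g_-'(n^*)<0$ means $\Gamma(0)<|F_V|$, which gives (H2).

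The values $\nu_k$ are coordinates on $\mathcal A$. They range over $(\sqrt I,n_F)$ for even $k$, and over $[n^*,\sqrt I)$ for odd $k\ge3$. The slowness $p=1/|c|$ tends to infinity at $\sqrt I$ and to $\sqrt{2/3}$ at $n_F$.

Differentiating $\Delta_k=\int_{\nu_{k-1}}^{\nu_k}dn/g_{k-1}$ turns (2) into

$$\nu_k'=g_{k-1}(\nu_k)\,(p_k-\pi_{k-1}),\qquad \pi_k:=p_k-\frac{g_{k-1}(\nu_k)}{g_k(\nu_k)}\,(p_k-\pi_{k-1}),\qquad\pi_1=p_1 .$$

Thus $p_k'=p'(\nu_k)g_{k-1}(\nu_k)(p_k-\pi_{k-1})$. The factor $p'g_{k-1}$ is negative for even $k$. For odd $k$ it is negative whenever $p_k>p_1$, and $p_k\ge p_1-\beta$ always holds.

It follows that a bound $|\pi_{k-1}-p_1|\le B$, with $B\ge\beta$, implies $|p_k-p_1|\le B$ and then $|\pi_k-p_1|\le(1+2R)B$. By induction,

$$|p_k-p_1|\le(1+2R)^{k-2}\beta$$

for as long as the solution exists. Every $\nu_k$ therefore stays away from $\sqrt I$, and the intervals grow at most linearly. Only an approach to the knee can prevent conduction, and (6) excludes it.

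It remains to list the locked segments. For even $k$, the equality $p_k=p_1$ forces $\nu_k=\sqrt{2I-(n^*)^2}$, where $\gamma_k>0$. For odd $k$ it forces $\nu_k^2=(n^*)^2$, and there are two cases.

- If $n^*\ge0$, the only possibility is $\nu_k=n^*$, that is, $\Delta_k=\infty$. For $\nu_k$ slightly above $n^*$ we have $p_k>p_1$.
- If $n^*<0$, then $p_k<p_1$ for $\nu_k$ slightly above $n^*$. There is also the mirror value $\nu_k=|n^*|$, where $c'<0$ and $g_-<0$, so that $\gamma_k>0$.

The membrane is thus nondegenerate, and all finite locked entries are stable. By Theorem 3, every conducted train converges to a stable pattern. For $n^*\ge0$ all its silent intervals are infinite, and Theorem 1 gives the first assertion. For $n^*<0$ Theorem 3 excludes infinite entries, so every upstroke after the first sits at the mirror value. This determines the pattern, and Theorem 2 gives the second assertion. $\square$
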